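# How Local Are Prices in Random Network Economies?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far a seller must look into a large trading network to learn its equilibrium price. We work with one good, unit endowments, and equally many buyers and sellers, where neighborhoods give upper and lower "frontier" bounds on each price. On the random bipartite graph of mean degree $c$, these bounds meet if and only if $c\le e$. For every $c$, however, the point between the bounds that is nearest to 1 converges to the true price. We find its exact exponential rate, which vanishes only at $c=e$, and show that no local rule has a better one. On preferential attachment trees the mean error at radius $k$ is $\exp(-k\log k+O(k))$, but if new buyers link to two or more sellers the bounds do not meet. For random graphs with $c\le1.85$, convergence extends to arbitrary i.i.d. endowments and linear utilities.

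## 1 Introduction

In the classical theory of exchange (Arrow and Debreu [1954], Gale [1960]), an equilibrium is a global object: each price may depend on every endowment in the economy. Once trade is confined to the edges of a network, one can ask how strong this dependence is at a distance.

This question was raised by Kakade et al. [2004]. They showed that solving the market in the ball of radius $k$ around a seller gives an upper bound on its price for odd $k$, and a lower bound for even $k$. They observed that these bounds can be poor on some graphs, and reported exponential convergence in simulations of preferential attachment trees. They did not prove convergence in any of their models.

A related line of work concerns load balancing, since with one good and unit endowments the prices are the balanced loads of Hajek [1990]. Hajek [1996] showed that loads on an infinite network can depend on the boundary condition. Anantharam and Salez [2016] proved that load distributions nevertheless converge along locally convergent graph sequences, and Delgosha and Anantharam [2018] extended this to hypergraphs, which is the setting of our markets. These theorems do not say when the frontier bounds converge, or what the best local error is. Christiansen et al. [2025] approximate loads on arbitrary graphs using a radius that grows with the graph. Amini and Wu [2026] treat other network equilibria under contraction or coalescence conditions. Closest to our threshold is the work of Karp and Sipser [1981] on maximum matchings, where the constant $e$ first appeared. In market terms, their analysis concerns the single price level 1.

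In this paper we treat all price levels at once. Consider first the market with one good, unit endowments and equally many buyers and sellers. On the random graph of mean degree $c$, we prove that the frontier method works exactly when $c\le e$. A simple modification works for all $c$, and has the best exponential rate of any local rule. On preferential attachment trees we prove convergence at a factorial rate, which is faster than the simulations suggested. In the preferential attachment models with cycles, the bounds stay apart. Finally, for random graphs with $c\le 1.85$, we prove convergence for arbitrary i.i.d. endowments and linear utilities.

Our main tool is a contraction principle for Poisson trees. A small chance of finding an extra cheap seller acts on demand like a random thinning of the buyers, and thinning changes a Poisson count by very little. We use this to show that no price level is less stable than level 1.

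## 2 Markets on Networks

A *graphical Fisher market* is a bipartite graph of buyers and sellers. Buyer $i$ has cash $\omega_i>0$, seller $j$ has supply $g_j>0$, and each edge $ij$ carries a utility $u_{ij}>0$ per unit. Prices $p_j$ and payments $x_{ij}\ge0$ along the edges form an *equilibrium* if two conditions hold:

1. Cash and goods are exhausted: $\sum_j x_{ij}=\omega_i$ and $\sum_i x_{ij}=g_jp_j$.

2. Buyers optimize: $x_{ij}>0$ only if $p_j/u_{ij}=q_i$, where $q_i$ is the least value of $p_{j'}/u_{ij'}$ over the neighbors $j'$ of $i$.

Isolated buyers are ignored, and isolated sellers have price 0. Equilibria exist and their prices are unique (Gale [1960]). In the *unit market*, all $\omega_i$, $g_j$ and $u_{ij}$ equal 1. **Every theorem below except Theorem 3 concerns the unit market.**

Let $B_k(j)$ be the subgraph induced by the vertices within distance $k$ of seller $j$, and let $P_k(j)$ be the price of $j$ in the market on $B_k(j)$. The Frontier Bound (Kakade et al. [2004], Theorem 1), applied to the whole graph and to nested balls, gives

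$$0=P_0\le P_2\le P_4\le\dots\le p_j\le\dots\le P_3\le P_1 .$$

In the unit market, $P_1$ is the degree of $j$. The *frontier interval* at radius $k$ has endpoints $P_{k-1}$ and $P_k$. We write $\Delta_k$ for its length and $\widehat P_k$ for its point nearest to 1.

## 3 Generative Models

Our networks have $n$ buyers and $n$ sellers. In the *random graph of mean degree $c$*, each buyer-seller edge is present independently with probability $c/n$, where $c>0$ is fixed.

The *$(\alpha,\nu)$-model* of Kakade et al. [2004] grows from a single edge, by one buyer and one seller per step. A *draw* picks an existing vertex on the opposite side: uniformly with probability $\alpha$, and otherwise in proportion to degree. The new seller makes one draw. The new buyer draws until it has $\nu$ distinct sellers, or all of them if there are fewer than $\nu$. For $\nu=1$ the network is a tree.

Let $J$ be a uniformly random seller. We measure locality by three quantities:

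$$\mathrm{gap}(k)=\limsup_{n\to\infty}\mathbf E\,\Delta_k(J),\qquad \mathrm{err}(k)=\limsup_{n\to\infty}\mathbf E\,|p_J-\widehat P_k(J)|,$$

$$\mathrm{opt}(k)=\liminf_{n\to\infty}\ \inf_{f}\ \mathbf E\,|p_J-f(B_k(J))| .$$

The infimum is over all functions of the unlabeled rooted ball. Thus $\mathrm{opt}(k)$ is the error of the best local rule, and it is at most $\mathrm{gap}(k)$ and at most $\mathrm{err}(k)$.

## 4 Locality of Prices: Theory

We now state our results. Full proofs are in the Appendix. For the random graph, let $a$ be the smallest solution of $a=c\exp(-ce^{-a})$, and put

$$b=ce^{-a},\qquad \rho=\sqrt{ab}.$$

We have $\rho<1$ for $c\ne e$, and $\rho=1$ at $c=e$. For $c\le e$, $\rho$ is the solution of $\rho e^\rho=c$.

**Theorem 1** *(Locality Threshold) Consider the unit market on the random graph of mean degree $c$. If $c\le e$, then $\mathrm{gap}(k)\to0$ and $\mathrm{gap}(k)^{1/k}\to\rho$. If $c>e$, then $\inf_k\mathrm{gap}(k)>0$.*

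The method therefore works well past the birth of the giant component at $c=1$. Above $e$, the artificial conditions at the edge of the ball affect its center, however large the radius. One might conclude that prices themselves stop being local. The next theorem shows that they do not.

**Theorem 2** *(Optimal Local Pricing) In the unit market on the random graph of any mean degree $c>0$, we have $\mathrm{err}(k)\to0$, and*

$$\lim_{k\to\infty}\mathrm{err}(k)^{1/k}=\lim_{k\to\infty}\mathrm{opt}(k)^{1/k}=\rho .$$

In the limit, a seller charges the price closest to 1 that its neighborhood does not rule out. The error decays on the length scale $1/\log(1/\rho)$, which diverges as $c$ approaches $e$ from either side.

On a smaller range of $c$, our method also handles markets with many goods and unequal participants.

**Theorem 3** *(General Linear Markets) Consider the random graph of mean degree $c\le1.85$. Let the cash endowments, the supplies and the edge utilities be three independent i.i.d. families, independent of the graph, with arbitrary laws on $(0,\infty)$. There is a $\vartheta<1$, depending only on $c$, such that for every even $k$ and every nondecreasing $f:[0,\infty)\to[0,1]$,*

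$$\limsup_{n\to\infty}\mathbf E\big[f(P_{k+1}(J))-f(P_k(J))\big]\le\vartheta^{k/2}.$$

We turn to preferential attachment, where the answer depends on $\nu$.

**Theorem 4** *In the unit market on the $(\alpha,1)$-model with $0\le\alpha<1$, there is a constant $C=C(\alpha)$ such that for all $n,k\ge1$,*

$$\mathbf E\,\Delta_k(J)\le \frac{C^k}{k!},\qquad \mathbf P(\Delta_k(J)\ne0)\le \frac{C^k}{k!},\qquad \mathrm{opt}(k)\ge\frac{C^{-k}}{k!}.$$

*Hence, for fixed $\varepsilon>0$ and $k\ge(1+\varepsilon)\log n/\log\log n$, with probability tending to 1 every seller has $P_k(j)=p_j$.*

**Theorem 5** *In the unit market on the $(\alpha,\nu)$-model with $\nu\ge2$ and $0\le\alpha\le1$, we have $\inf_k\mathrm{gap}(k)>0$.*

The obstruction in Theorem 5 is familiar in load balancing (Hajek [1996], Anantharam and Salez [2016]). In a finite tree where every buyer has at least two sellers, no price exceeds 1. The lower bound therefore cannot detect rich sellers.

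## 5 Locality of Prices: Consequences

**The Limiting Price Distribution:** The proof of Theorem 2 identifies the limit law of $p_J$ in the random graph. It has mass $e^{-b}$ below 1 and mass $1-(1+a)e^{-a}$ above 1. The table evaluates our formulas. Prices equalize quickly once $c$ passes $e$.

| $c$ | 1 | 2 | $e$ | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| rate $\rho$ | 0.57 | 0.85 | 1 | 0.90 | 0.63 | 0.44 |
| mass at price 1 | 0.32 | 0.36 | 0.37 | 0.80 | 0.97 | 0.99 |

**Local Computation:** For $c\ne e$ and large $n$, mean error $\varepsilon$ requires radius only $O(\log(1/\varepsilon))$. The expected number of vertices inspected is then polynomial in $1/\varepsilon$ and does not grow with $n$.

**Remaining Cases:** At $c=e$ we show that convergence is slower than exponential, but we do not find its order. We also leave open whether Theorem 3 extends up to $e$, the rate for $\alpha=\nu=1$, and whether the upper bound alone converges to the price when $\nu\ge2$.

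## 6 Appendix

We first prove the probabilistic facts we need, and then apply them to prices. We write $\mathrm{Po}(t)$ for a Poisson variable of mean $t$. Constants $C$ may change from line to line. Unless stated otherwise, they depend only on the model parameters.

### 6.1 Statistics of the Networks

**Lemma 6** *Let $a_0=0$ and $a_{l+1}=ce^{-a_l}$. The even terms increase to $a$ and the odd terms decrease to $b$. If $c\le e$, then $a=b\le1$, with $a=1$ exactly at $c=e$. If $c>e$, then $a<b$ and $ab<1$. In all cases $a\le 1$.*

**Proof:** The map $\phi(x)=c\exp(-ce^{-x})$ is increasing, which gives the first claim. Its derivative is $cye^{-y}$, where $y=ce^{-x}$. The solution $x_0$ of $xe^x=c$ is a fixed point, and $\phi'(x_0)=x_0^2$.

If $c\le e$, then $\phi'<1$ except at one point at most, so $a=b=x_0$. If $c>e$, then $\phi(x)<x$ just below $x_0$, while $\phi(0)>0$. Hence $a<x_0<b$. Also $\log b-\log a=b-a$, so the logarithmic mean of $a$ and $b$ is 1. Their geometric mean is strictly smaller. □

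We next state the contraction principle. A *signal* is a nonnegative random number, or a nonnegative random continuous function on $[0,\infty)$, with the pointwise order. Write $S\preceq_\eta S'$ if some coupling has $\mathbf P(S\not\le S')\le\eta$.

A *layer* transforms a signal as follows. It draws $\mathrm{Po}(c)$ independent copies of the signal, applies to each an independent copy of a random order-reversing map with nonnegative values, and adds the results. Define

$$\psi(\lambda)=\max_{t\le\lambda,\ j\ge0}\ t\,\mathbf P(\mathrm{Po}(t)=j),\qquad h_\lambda(\eta)=\int_0^{c\eta}\psi(\lambda e^{-s})\,ds\ \le\ c\,\psi(\lambda)\,\eta .$$

Both functions are continuous and nondecreasing in their arguments. We have $\psi(\lambda)=\lambda e^{-\lambda}$ on $[0,1]$ and $\psi(\lambda)=\lambda^2e^{-\lambda}$ on $[1,2]$. In particular, $c\psi(a)=\rho^2$.

**Lemma 7** *(Contraction) Let $\tilde S$ and $\tilde S'$ be obtained from $S$ and $S'$ by the same two layers. Suppose that $S\preceq_\eta S'$, and that the expected number of nonzero summands of $\tilde S$ is at most $\lambda$. Then $\tilde S\preceq_{h_\lambda(\eta)}\tilde S'$.*

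**Proof:** Run the first layer on coupled copies $(S_i,S_i')$, with common maps, and call the outputs $R$ and $R'$. Call a copy *bad* if $S_i\not\le S_i'$. The number of bad copies is Poisson with some mean $\delta\le c\eta$, and is independent of the good copies.

Let $\xi$ indicate that no copy is bad, and let $R^\circ$ be the part of $R$ that comes from good copies. Then $R^\circ\le R$, and $R'\le R^\circ$ when $\xi=1$. If $X$ is the map of the second layer, it follows that

$$X(R')\ge\xi X(R^\circ),\qquad X(R^\circ)\ge X(R).$$

Moreover, $\xi$ is independent of $X(R^\circ)$. So $X(R')$ stochastically dominates the product of $X(R)$ and an independent Bernoulli variable of mean $e^{-\delta}$.

Put $t=c\,\mathbf P(X(R)\ne0)\le\lambda$. The case $t=0$ is trivial. Otherwise, $\tilde S$ is a sum of $\mathrm{Po}(t)$ copies of $X(R)$ conditioned to be nonzero, and $\tilde S'$ dominates a sum of $\mathrm{Po}(te^{-\delta})$ such copies. It remains to couple the two counts. Their likelihood ratio is monotone, so their total variation distance is

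$$\max_j\big[\mathbf P(\mathrm{Po}(te^{-\delta})\le j)-\mathbf P(\mathrm{Po}(t)\le j)\big]=\max_j\int_{te^{-\delta}}^{t}\mathbf P(\mathrm{Po}(r)=j)\,dr .$$

Substituting $r=te^{-s}$ bounds this by $h_\lambda(\eta)$. □

In the $(\alpha,1)$-model, call the vertex drawn by $v$ its *parent*, and regard the first seller as the parent of the first buyer. A *leaf* is a vertex of degree 1. At time $t$, a draw hits a given vertex of degree $d$ with probability $\pi=\alpha/t+(1-\alpha)d/(2t-1)$. With $\theta=(1-\alpha)/2$, we have

$$\max\Big(\frac1{2t},\frac{\theta d}{t}\Big)\le\pi\le\min\Big(\frac dt,\frac{d+2}{2t-1}\Big).\tag{1}$$

**Lemma 8** *In the $(\alpha,1)$-model with $\alpha<1$, there is a $\gamma\in(0,1)$ with the following property. Let $v_0,\dots,v_k$, where $k\ge1$, be distinct vertices with birth times $\tau_0,\dots,\tau_k$. Let $M$ be a subset of them, all buyers or all sellers. The probability that they form a path, and that no member of $M$ is adjacent to a leaf off this path at time $n$, is at most*

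$$C^k\prod_{i=1}^k(\tau_{i-1}\tau_i)^{-1/2}\prod_{v_i\in M}(\tau_i/n)^\gamma .$$

**Proof:** A path climbs from child to parent up to a top vertex and then descends. It thus has two arms, one possibly empty. Let $\mathbf P^*$ be the process in which each path vertex other than the top is forced to draw its prescribed parent. Let $A$ be the event concerning leaves.

By (1), the required probability is at most

$$\prod_{\text{edges}}\frac{2}{\tau_{\rm child}}\cdot\mathbf E^*[\Pi_1\Pi_2\mathbf 1_A].$$

Here $\Pi_r$ is the product, over the edges of arm $r$, of the degree of the parent just before the child is born. We take this degree to be 1 for the initial edge. We apply Hölder's inequality with exponent 3 to each of the three factors.

*The degree factors.* The parents within an arm are distinct. Track the product of $(d+2)(d+3)(d+4)$ over the parents born so far, freezing each degree $d$ just before the corresponding child is born. By (1), an unforced draw at time $t$ multiplies its expectation by at most $1+3r/(2t-1)$, where $r$ counts the unfrozen parents on the side drawn from. Births cost a constant factor each. At most one forced draw hits an unfrozen parent, namely the top, and it costs a factor of at most 2. Hence

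$$\mathbf E^*\Pi_r^3\le C^k\prod_{\text{edges of the arm}}(\tau_{\rm child}/\tau_{\rm parent})^{3/2}.$$

This gives the first product in the lemma.

*The leaves.* By symmetry, suppose that $M$ consists of buyers. The draws made by buyers and the draws made by sellers form independent processes, because each process alone determines the degrees that it uses. Let $D_t$ be the total degree of $M$ at time $t$, and put $n_0=\lceil3n/4\rceil$.

Let $\Lambda$ be the set of off-path sellers that are born after $n_0$ and are leaves at time $n$. It depends only on the buyers' draws. Each such draw after time $n_0$ hits an off-path leaf born after $n_0$ with probability at most $1/3$. So $|\Lambda|$ stochastically dominates

$$n-n_0-(k+1)-\mathrm{Bin}(n-n_0,1/3).$$

Each member of $\Lambda$ draws a member of $M$ with conditional probability at least $s=\theta D_{n_0}/n\le1$. Using $e^s-1\le2s$, we obtain

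$$\mathbf P^*(A\mid D_{n_0})\le e^{k+1}e^{-s(n-n_0)/3}\le e^{k+2}e^{-\kappa D_{n_0}},\qquad\kappa=\theta/12 .$$

Put $\gamma'=\theta(1-e^{-\kappa})$, and define $\lambda_t$ backward from $\lambda_{n_0}=\kappa$. Set $\lambda_t=\lambda_{t+1}$ if the seller born at time $t+1$ is forced, and $\lambda_t=\lambda_{t+1}+\gamma'/t$ otherwise. By (1), the conditional expectation of $e^{-\lambda_{t+1}D_{t+1}}$ at time $t$ is at most $e^{-\lambda_tD_t}$. There is an extra factor $e^{-\lambda_{t+1}}$ if a member of $M$ is born at time $t+1$. Thus

$$\mathbf E^*e^{-\kappa D_{n_0}}\le\prod_{v_i\in M,\ \tau_i\le n_0}e^{-\lambda_{\tau_i}}\le C^k\prod_{v_i\in M}(\tau_i/n)^{\gamma'} .$$

For the last step, note that a forced draw at time $t$ removes $\gamma'/t$ from at most $t$ of the exponents, and there are at most $k$ such draws. Take $\gamma=\gamma'/3$. □

**Lemma 9** *In the $(\alpha,\nu)$-model with $\nu\ge2$, fix $k$. Let $H$ be the event that $B_k(J)$ contains a cycle, or a buyer whose degree in the network is 1. Then $\mathbf E[\deg(J)\mathbf 1_H]\to0$.*

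**Proof:** At time $t$ there are $m_t=(1+\nu)t-O(1)$ edges, and all degrees are at most $t$. Any $\nu-1$ sellers therefore have total draw probability at most $(\nu-1)/(\nu+1)+o(1)$. It follows that each link of a newcomer goes to a given vertex of degree $d$ with conditional probability at most $Cd/t$.

We use a result of Ben-Hamou et al. [2018]. If items of greater weight have no smaller values, then the expected total value of a weighted sample without replacement is at most that of a sample with replacement. Take the values $(d+1)^q-d^q$, where $q=1+1/(2\nu)$. The sum $Z_t$ of the $q$th powers of all degrees then satisfies

$$\mathbf EZ_{t+1}\le(1+q\nu/m_t)\,\mathbf EZ_t+O(1).$$

Since $q\nu<1+\nu$, we get $\mathbf EZ_n=O(n)$. By Hölder's inequality, any random set of expected size at most $\eta n$ has expected total degree at most $C\eta^{1-1/q}n$.

Call a vertex *exceptional* if it is born before $\varepsilon n$, or has final degree above $D$, or lies on a cycle of length at most $2k$ among the remaining vertices. By the first paragraph, each possible cycle of length $r$ of this kind has probability $O(n^{-r})$, with a constant depending on $\varepsilon$, $D$ and $k$. So the expected fraction of exceptional vertices is $O(\varepsilon+1/D)+o(1)$.

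For large $n$, the event $H$ puts $J$ within distance $k$ of an exceptional vertex. Apply the bound on total degree $k+1$ times. Then let $n\to\infty$, followed by $\varepsilon\to0$ and $D\to\infty$. □

### 6.2 Economics of Trees

The next lemma is a form of the recursion of Hajek [1990]. In the unit market it is also the weighted independent set recursion studied by Gamarnik et al. [2006].

Root a finite tree at a seller. Each other vertex $v$ sends a *message* to the next vertex toward the root. With $u$ the utility on that edge, and with sums over the children of $v$, the message is

$$X_v(w)=\Big[\omega_v-\sum Y(w/u)\Big]^+\ \text{ for a buyer},\qquad Y_v(w)=\Big[g_vuw-\sum X(uw)\Big]^+\ \text{ for a seller}.$$

By induction, these functions are continuous, $X_v$ is nonincreasing, and $Y_v$ is nondecreasing.

**Lemma 10** *Let $S$ be the sum of the messages received by the root, and let $g$ be its supply. The price $p$ of the root is the unique solution of $S(p)=gp$. Thus $p\le w$ if and only if $S(w)\le gw$.*

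**Proof:** Let $x$ be the equilibrium payment on the edge above $v$. We claim that $x=X_v(p_j)$ if $v$ is a buyer below seller $j$, and that $x=Y_v(q_i)$ if $v$ is a seller below buyer $i$.

For a seller, induction and market clearing give $x=g_vp_v-\sum X(p_v)$. The right side is increasing in the price. Also $uq_i\le p_v$, with equality if $x>0$. This proves the claim for sellers.

For a buyer, $x=\omega_v-\sum Y(q_v)$, and $q_v\le p_j/u$ with equality if $x>0$. The claim follows in the same way. Market clearing at the root now gives $S(p)=gp$. □

In the unit market, the recursion reads

$$X=\Big[1-\sum Y\Big]^+,\qquad Y=\Big[w-\sum X\Big]^+ .\tag{2}$$

It involves only one price level $w$ at a time.

### 6.3 Economics of the Random Graph

Let $T$ be the Galton-Watson tree with $\mathrm{Po}(c)$ offspring, rooted at a seller, and let $T_k$ be its ball of radius $k$. For fixed $k$, $B_k(J)$ converges to $T_k$ in total variation. In the unit market, expectations of frontier prices converge too, since $P_k\le\deg(J)$ and the degrees are uniformly integrable. We therefore work on $T$.

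Let $S_k$ be the total message received by a seller with $k$ generations below it, and define $R_k$ likewise for a buyer. Each sequence advances from $k$ to $k+2$ by two layers.

**Proof:** (of Theorem 3) Regard the messages as functions. Trivially $S_1\preceq_1S_0$. Lemma 7 with $\lambda=c$ gives $S_{k+1}\preceq_\eta S_k$ for even $k$, where $\eta=\vartheta^{k/2}$ and

$$\vartheta=c\psi(c)\le1.85^3e^{-1.85}<1.$$

By Lemma 10, $P_{k+1}\preceq_\eta P_k$. Hence $\mathbf Ef(P_{k+1})\le\mathbf Ef(P_k)+\eta$. □

From now on we consider the unit market. Let $L$ and $U$ be the limits of $P_k$ along even and odd $k$. By (2), the messages also have monotone limits. Along even radii, $X$ increases and $Y$ decreases; we call this the *even limit*. The *odd limit* is approached in the opposite directions. Both limits satisfy (2).

For even $k$ and any $l\ge k$, put

$$\eta_{k,l}=h_{a_l}\circ h_{a_{l-2}}\circ\dots\circ h_{a_{l-k+2}}(1).$$

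Let $\eta_k$ be the same expression with every subscript replaced by $a$. Then $\eta_k\le\rho^k$, and $\eta_{k,l}\le\eta_k$ for even $l$. Also $\eta_k\to0$ even when $c=e$, since in that case $h_1(\eta)<\eta$ for every $\eta>0$.

**Lemma 11** *Let $k$ be even and $l\ge k$.*

*(i) For $w\ge1$, we have $S_l(w)\preceq_{\eta_{k,l}}S_k(w)$ and $\mathbf P(P_k\le w<P_l)\le\eta_{k,l}$.*

*(ii) For $w\le1$, we have $R_l(w)\preceq_{\eta_{k,l}}R_k(w)$ and $\mathbf P(P_{l+1}\le w<P_{k+1})\le c\,\eta_{k,l}$.*

**Proof:** At $w=1$ all messages are 0 or 1, and both $S_m(1)$ and $R_m(1)$ are $\mathrm{Po}(a_m)$. For $w\ge1$ we have $X(w)\le X(1)$, so $S_m(w)$ has at most $a_m$ nonzero summands on average. For $w\le1$ we have $Y(w)\le Y(1)$, so the same holds for $R_m(w)$.

Start from the trivial comparison of the indices $l-k$ and $0$, and apply Lemma 7 a total of $k/2$ times. This gives both comparisons of signals. In case (ii), one more layer gives $S_{k+1}(w)\preceq_{c\eta_{k,l}}S_{l+1}(w)$. The statements about prices follow from Lemma 10, since $P_k\le P_l$ and $P_{l+1}\le P_{k+1}$. □

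To turn these bounds into mean errors, we integrate over $w$. If $0\le V\le V'\le P_1$ and $\mathbf P(V<w<V')\le\eta$ for all $w$, then

$$\mathbf E(V'-V)\le k\eta+\mathbf E(\mathrm{Po}(c)-k)^+ .\tag{3}$$

The last term is smaller than any exponential in $k$.

We next compute two integrals of the limiting bounds. The calculation follows the idea of the area theorem in coding theory (Méasson et al. [2008]). Put $\mu=2-(a+b+ab)/c$.

**Lemma 12** *For every $c>0$, we have $\mathbf E\min(U,1)=\mu$ and $\mathbf E(L-1)^+=1-e^{-c}-\mu$.*

**Proof:** We treat two cases together: the odd limit on $[0,1]$, with $\Lambda=U$, and the even limit on $[1,\infty)$, with $\Lambda=L$. Let $X(\cdot)$ and $Y(\cdot)$ be independent limiting messages. Let $S(\cdot)$ and $R(\cdot)$ be the corresponding Poisson sums.

We first check that $\mathbf EX$ and $\mathbf EY$ are continuous. In the even case, Lemma 11(i) shows that $\mathbf EY(w)$ is within $w\eta_k$ of the continuous function $\mathbf E(w-S_k(w))^+$. In the odd case, Lemma 11(ii) shows that $\mathbf EX(w)$ is within $\eta_k$ of $\mathbf E(1-R_k(w))^+$. In each case, continuity of the other mean follows from (2). As the messages are monotone in $w$, they are almost surely continuous at each fixed $w$. By independence, $X$ and $Y$ almost surely have no common discontinuity.

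Write $m(X,Y)=c\,\mathbf E\min(X,Y)$, and define

$$\Phi(w)=\mathbf E\min(S,w)+\mathbf E\min(R,1)-m(X,Y).$$

Let $w<w'$, and use primes for values at $w'$. Thus $X'\le X$ and $Y\le Y'$. Put

$$D=m(X,Y')-m(X',Y')-m(X,Y)+m(X',Y)=c\,\mathbf E\,\big|[X',X]\cap[Y,Y']\big| ,$$

where $|\cdot|$ denotes length.

Let $S^t$ use each unprimed summand with probability $t$, and its primed version otherwise. The Poisson add-one formula gives

$$\frac{d}{dt}\mathbf E\min(S^t,w')=m(X,Z)-m(X',Z),\qquad Z=(w'-S^t)^+,$$

with $Z$ independent of $(X,X')$. The variable $Z$ lies stochastically between $Y$ and $Y'$, and $\min(X,z)-\min(X',z)$ is nondecreasing in $z$. Integrate over $t$, and argue in the same way for $R$. For some $\theta_1,\theta_2\in[0,1]$, this gives

$$\mathbf E\min(S,w')-\mathbf E\min(S',w')=m(X,Y)-m(X',Y)+\theta_1D,$$

$$\mathbf E\min(R',1)-\mathbf E\min(R,1)=m(X',Y')-m(X',Y)+\theta_2D.$$

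The terms in $m$ cancel in the increment of $\Phi$, leaving

$$\Big|\Phi(w')-\Phi(w)-\int_w^{w'}\mathbf P(S(w)>t)\,dt\Big|\le D .$$

Sum this over a partition of a compact interval. Since $X-Y$ is nonincreasing, the overlap that defines $D$ is positive in at most one cell. It is at most 1, and it tends to 0 with the mesh because there is no common discontinuity. So the total error tends to 0 by bounded convergence.

Lemma 10 gives $\{\Lambda>t\}\subseteq\{S(w)>t\}\subseteq\{\Lambda\ge w\}$ for $t\ge w$. Hence the increment of $\Phi$ over any interval equals the integral of $\mathbf P(\Lambda>t)$ over it.

It remains to evaluate $\Phi$ at the endpoints. Clearly $\Phi(0)=0$. In both cases,

$$\Phi(1)=2-e^{-a}-e^{-b}-ab/c=\mu.$$

As $w\to\infty$, we have $Y\to\infty$ in probability. The first and third terms of $\Phi$ then cancel, and the second tends to $1-e^{-c}$. □

**Lemma 13** *Let $W=\min(\max(L,1),2)$. Along even $k$, we have $\liminf_k\big(\mathbf E\,\mathrm{Var}(W\mid T_k)\big)^{1/k}\ge\rho$.*

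**Proof:** Given $T_k$, the subtrees below the sellers at depth $k$ are independent. For such a seller $v$, let $W_v$ be the value of $W$ when $v$ is given no children. Let $W_v'$ be its value when $v$ is given exactly two children, both leaves. By (2), $W_v'\ge W_v$.

The variance of a function of independent variables is at least the sum of the variances of its conditional expectations given each variable. Both of our replacements have fixed positive probability, so

$$\mathrm{Var}(W\mid T_k)\ge C^{-1}\sum_v\mathbf E[W_v'-W_v\mid T_k]^2 .\tag{4}$$

Use messages in the even limit, and fix a large $K$. Call $v$ *open* if the path from the root to $v$ satisfies three conditions:

1. The root has exactly one off-path child, and it is a leaf.
2. At each seller strictly between the root and $v$, the off-path messages vanish at $w=1$.
3. At each buyer, the off-path messages at $w=1+\varepsilon$ sum to at most $K\varepsilon$, for all $\varepsilon\ge0$.

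The second condition has probability $e^{-a}$ at each seller. Let $\pi_K$ be the probability of the third at each buyer. If $R(1)=0$, then some finite-radius version of $R$ vanishes at 1. That version is Lipschitz and dominates $R$. Hence $\pi_K\to e^{-b}$ as $K\to\infty$.

Suppose that $v$ is open. If $v$ has no children, then at $w=1$ every non-root seller on the path sends 1 and every buyer on it sends 0. So $S(1)=1$ and $W_v=1$.

Now give $v$ two leaf children, and take $\varepsilon=1/(k(K+1)+2)$. At $w=1+\varepsilon$, the seller $v$ sends 0. The shortfall of the buyers' messages from 1 grows by at most $(K+1)\varepsilon$ per buyer along the path. Thus $S(1+\varepsilon)\ge2-k(K+1)\varepsilon>1+\varepsilon$, and $W_v'\ge1+\varepsilon$.

The expectation of (4) is therefore at least

$$C^{-1}\varepsilon^2\,\mathbf E\sum_v\mathbf P(v\text{ is open}\mid T_k)^2=C^{-1}\varepsilon^2c^k\prod_{i=0}^{k-1}\mathbf E\big[\mathbf P(E_i\mid T_{k-i})^2\big].$$

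Here $E_i$ is the condition at depth $i$, viewed as an event on a fresh Poisson tree. The equality is the many-to-one formula, under which the off-path trees are independent copies of $T$.

There are only three kinds of event $E_i$. Each factor is at least $\mathbf P(E_i)^2$, and by martingale convergence it tends to $\mathbf P(E_i)$ as $k-i\to\infty$. So the $k$th root of the whole expression tends to $c\sqrt{e^{-a}\pi_K}$. As $K\to\infty$, this tends to $\rho$. □

**Proof:** (of Theorem 2) In a finite unit market, $\sum_j\min(p_j,1)$ is the size of a maximum matching. Indeed, $x_{ij}/\max(p_j,1)$ is a fractional matching of that size. The sellers with price above 1, together with the buyers who pay at most 1 per unit, form a vertex cover of the same size. Finally, the bipartite matching polytope is integral.

The maximum matching size in our random graph, divided by $n$, converges in probability to $\mu$. This is the formula of Karp and Sipser [1981], which carries over to the bipartite graph by the local convergence theorem of Bordenave et al. [2013]. Also, $\sum_jp_j$ is the number of non-isolated buyers. By Lemma 12,

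$$\mathbf E\min(p_J,1)\to\mathbf E\min(U,1),\qquad\mathbf E(p_J-1)^+\to\mathbf E(L-1)^+ .$$

Let $[P^-,P^+]$ be the frontier interval at radius $k$. Then $\widehat P_k=\min(P^+,1)+(P^--1)^+$. Since $P^-\le p_J\le P^+$,

$$|p_J-\widehat P_k|\le\big[\min(P^+,1)-\min(p_J,1)\big]+\big[(p_J-1)^+-(P^--1)^+\big].$$

Take expectations and let $n\to\infty$. On $T$, this gives

$$\mathrm{err}(k)\le\mathbf E\big[\min(P^+,1)-\min(U,1)\big]+\mathbf E\big[(L-1)^+-(P^--1)^+\big].$$

The right side tends to 0 by dominated convergence. By Lemma 11 with even $l\to\infty$, and by (3), it is $O(k\rho^k)$.

It follows that $(B_k(J),p_J)$ converges in law to $(T_k,p_\infty)$, where $p_\infty$ is the median of $L$, $1$ and $U$. Clipping $p_\infty$ to $[1,2]$ gives $W$. Clipping both the price and an estimate cannot increase the error, and an error of at most 1 is at least its square. Since the ball takes countably many values, we obtain

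$$\mathrm{opt}(k)\ge\mathbf E\,\mathrm{Var}(W\mid T_k).$$

As $\mathrm{opt}$ is nonincreasing and at most $\mathrm{err}$, Lemma 13 completes the proof. □

The masses quoted in Section 5 follow as well. We have $p_\infty>1$ exactly when $S_k(1)\ge2$ for some even $k$, and $p_\infty<1$ exactly when $S_k(1)=0$ for some odd $k$.

**Proof:** (of Theorem 1) Suppose that $c\le e$. Then $a_l\to a$ along both parities, so $\eta_{k,l}\to\eta_k$ as $l\to\infty$. Lemma 11 with odd $l$ gives $\mathbf P(L<w<U)\le(1+c)\eta_k$ for all $w$ and all even $k$. Hence $L=U$ almost surely, and $\mathrm{gap}(k)\to0$.

For the rate, take $l=k+1$. Since $c\psi(a_l)\to\rho^2$, we have $\eta_{k,k+1}\le\rho^ke^{o(k)}$. The frontier intervals are nested, so Lemma 11 and (3) give $\limsup\mathrm{gap}(k)^{1/k}\le\rho$. The matching lower bound follows from $\mathrm{gap}\ge\mathrm{opt}$ and Theorem 2.

Now suppose that $c>e$. Call a buyer *captive* if its message at $w=1$ in the odd limit is 1. A seller has $\mathrm{Po}(b)$ captive children, and a buyer is captive exactly when each of its children has a captive child.

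Run (2) at $w=1+\varepsilon$ from depth $2m+1$, starting each buyer there with the indicator that it is captive. The resulting buyer messages are lower bounds for those in $T_{2m+1}$. Let $d_m$ be the mean shortfall $1-X$ of a buyer at depth 1, conditioned to be captive. Thus $d_0=0$.

The shortfall of a buyer is at most the sum of its children's messages. There are two kinds of children to consider.

- A seller with exactly one captive child, of shortfall $D_1$, sends at most $\varepsilon+D_1$. A captive buyer has on average $cbe^{-b}=ab$ such children.
- A seller with at least two captive children, two of which have shortfalls $D_1$ and $D_2$, sends at most $(\varepsilon+D_1+D_2-1)^+\le\varepsilon+D_1D_2$.

The shortfalls are conditionally independent, and a captive buyer has on average at most $c$ children. Therefore

$$d_{m+1}\le c\varepsilon+ab\,d_m+c\,d_m^2 .$$

Since $ab<1$, we get $\sup_md_m\le C\varepsilon$ for small $\varepsilon$.

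If the root has at least two captive children, Markov's inequality now shows that its total exceeds $1+\varepsilon$, except with conditional probability $O(\varepsilon)$. Consequently, for all $m$,

$$\mathbf P(P_{2m+1}>1+\varepsilon)\ge\mathbf P(\mathrm{Po}(b)\ge2)-C\varepsilon,\qquad\mathbf P(P_{2m}>1)\le\mathbf P(\mathrm{Po}(a)\ge2).$$

As $a<b$, a small fixed $\varepsilon$ makes $\mathbf P(\Delta_k>\varepsilon)$ bounded below, uniformly in $k$. □

### 6.4 Economics of Preferential Attachment

**Proof:** (of Theorem 4) For the upper bounds we may assume $k\ge6$, since $\Delta_k$ is at most the degree and the mean degree is below 2.

Call a path $v_0,\dots,v_k$ from a seller *unblocked* if, for one of the two parities, no $v_i$ of that parity with $1\le i\le k-2$ is adjacent to a leaf off the path. We claim that $\Delta_k(j)$ is at most the number of neighbors of $j$ that begin an unblocked path from $j$.

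Let $w$ be the lower end of the frontier interval. By Lemma 10 and the monotonicity of messages in $w$, the length $\Delta_k(j)$ is at most the number of neighbors whose messages at $w$ differ between $B_{k-1}(j)$ and $B_k(j)$. Such a difference can be traced through (2) along a path to depth $k$.

If $w\ge1$, a buyer at depth at most $k-2$ with a leaf below it sends 0 in both balls. If $w\le1$, the same holds for a seller. So the traced path is unblocked, which proves the claim.

Put $\varepsilon=k^{-4k}$, and call a vertex *old* if it is born before $\varepsilon n$. Let $N$ count the unblocked paths with no old vertex. Let $Q$ count the pairs consisting of a vertex and an old ancestor at distance between 1 and $k$.

For an old seller, bound $\Delta_k$ by the degree. For any other seller, a path through an old vertex must begin with the seller's parent and reach an old ancestor. It follows that $\sum_j\Delta_k(j)$ and the number of sellers with $\Delta_k(j)\ne0$ are both at most $\varepsilon n+2Q+N$.

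To bound $Q$, use Lemma 8 with $M$ empty, and bound the indicator that the ancestor is old by $(\varepsilon n/\tau)^{1/4}$. Sum the birth times from oldest to youngest, using $\sum_{\tau\le t}\tau^{-3/4}\le4t^{1/4}$ at each step. This gives

$$\mathbf EQ\le C^k\varepsilon^{1/4}n\le nC^k/k!\,.$$

To bound $N$, fix the parity and the position $m$ of the top vertex. Lemma 8 bounds the probability of each path by

$$C^k(\tau_0\tau_k)^{-1/2}\prod_{0<i<k}\tau_i^{-1}\prod_{v_i\in M}(\tau_i/n)^\gamma ,$$

where $M$ consists of the $v_i$ of that parity with $1\le i\le k-2$.

Call an index $i$ *regular* if $2\le i\le k-3$ and $i\ne m$. For such $i$, either $v_i$ or its parent is in $M$, and the parent is no younger than $v_i$. Each member of $M$ serves at most three indices in this way. So the last product is at most the product of $(\tau_i/n)^{\gamma/3}$ over the regular indices.

We now sum over the birth times.

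- Each endpoint contributes at most $2\sqrt n$.
- There are at most four irregular interior indices, and each contributes at most $1+\log(1/\varepsilon)$.
- The regular indices form two strictly monotone runs, of lengths $r_1$ and $r_2$ with $r_1+r_2\ge k-5$. A run of length $r$ contributes at most $(3/\gamma)^r/r!$.

Hence $\mathbf EN\le nC^k/k!$, which proves both upper bounds. The statement about all sellers follows by a union bound.

For the lower bound, fix $k$ and take $s\in\{k,k+1\}$. Consider a path $v_0,\dots,v_s,v'$ in which $v_0$ is a seller, $v_0$ and $v'$ are leaves, and $v_1,\dots,v_{s-1}$ have degree 2. For both values of $s$, the ball $B_k(v_0)$ is the same bare path.

If $v_s$ is a seller, then (2) at $w=1$ shows that $v_0$ has price 1. If $v_s$ is a buyer, put $r=(s+1)/2$. Then (2) at $w=r/(r+1)$ shows that $v_0$ has price at most $r/(r+1)$. Any rule must therefore err by at least $1/(k+4)$ in one of the two cases.

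To count these configurations, choose increasing birth times in $(n/2,n]$ for $v_s,v',v_{s-1},\dots,v_0$. There are $(1+o(1))(n/2)^{s+2}/(s+2)!$ choices. By (1), each of the $s+1$ required draws has probability at least $1/(2n)$. All other draws avoid these vertices with probability at least $e^{-Ck}$. For a given $v_0$, different choices give disjoint events. So each case occurs at $J$ with probability at least $C^{-k}/k!$ for large $n$, and the bound on $\mathrm{opt}(k)$ follows. □

**Proof:** (of Theorem 5) Let $k$ be even. Outside the event $H$ of Lemma 9, $B_k(J)$ is a tree in which every buyer has a child. At $w=1$, induction in (2) shows that every seller sends 1 and every buyer sends 0. Hence $P_k\le1$ there, and Lemma 9 gives $\mathbf E(P_k(J)-1)^+\to0$.

The prices sum to $n$, so

$$\mathbf E[p_J-P_k(J)]\ge\mathbf E(p_J-1)^+-o(1)=\mathbf E(1-p_J)^+-o(1).$$

Two leaf sellers attached to the same buyer have prices summing to at most 1. They contribute at least 1 to $\sum_j(1-p_j)^+$.

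Choose a buyer and two younger sellers, all born after $n/2$. There are $\Omega(n^3)$ choices. Both sellers draw this buyer with probability $\Omega(n^{-2})$. Each other link of a later newcomer hits one of the three with conditional probability $O(1/n)$, by the proof of Lemma 9. So with probability bounded below, no such link does. The triples obtained in this way are disjoint, and their expected number is $\Omega(n)$.

Thus $\mathbf E(1-p_J)^+$ is bounded below by a positive constant that does not depend on $k$. Every frontier interval contains $p_J$ and has a lower endpoint of even radius, so the theorem follows. □
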